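# Exact Formation Path Following of Underactuated USVs with Unknown Dynamics and Time-Varying Currents, under Sway-Damping Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a control method with which any number of underactuated unmanned surface vessels (USVs) follow a curved path exactly, although their hydrodynamics are unknown and the ocean current varies in time and space. It uses only positions, headings and absolute velocities at the pivot point. We assume that the sway dynamics are Lipschitz and damped, that the vessels are steerable, and that one controller tolerance is small enough.

We prove exponential convergence from every initial state, with bounded velocities and inputs, for two tasks. The barycenter converges to the path, for every lookahead distance, if the curvature is below the harmonic mean of the vessels' individual limits. This bound is sharp for vessels on a common course at prescribed surge speeds. The whole formation converges if an explicit margin of the reference motion is uniformly positive. When the sway–yaw coupling is below the nominal surge speed, a negative lower limit of this margin makes the task impossible, with bounded velocities and inputs, for some vessel of the class. Exactness uses a gain that grows with time. Capping the gain at a high level leaves a small error and the same input bound.

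## I. INTRODUCTION

Unmanned surface vessels are increasingly sent out in groups, for instance to tow equipment between them or to survey a wide strip of seabed. Such a group has to follow a path and hold its shape at the same time. Most USVs cannot produce a sideways force, their hydrodynamic coefficients are known only roughly, and the current changes with the tide and along the route.

For a single vessel, global path following with a freely propagated path variable was developed in [2]. Belleter et al. [3] analyzed line-of-sight (LOS) guidance on curved paths in a constant current and proved that the sway velocity stays bounded. For groups, the null-space-based (NSB) method [4] splits the objective into prioritized tasks.

Eek, Pettersen, Ruud and Krogstad [1] combined the two ideas. Their Theorem 1 gives uniform semiglobal exponential stability (USGES) for the barycenter errors of two USVs. It requires a known model, a constant current, measured sway acceleration, and the bounds
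$$\kappa_{\max}<\frac{Y_{\min}}{X_{\max}},\qquad \mu>\frac{4X_{\max}}{Y_{\min}-X_{\max}\kappa_{\max}}$$
on the curvature and the lookahead parameter. The theorem does not cover the formation error, which grows in the turns of their simulation.

The method has since been extended to any number of underwater vehicles [5], to six degrees of freedom with obstacle avoidance [6], and to a distributed implementation [7]. Other designs control a hand position ahead of the pivot point [8], [9]. To our knowledge, none of these works proves exact convergence of the pivot point under unknown time-varying sway disturbances.

Funnel and prescribed performance control [10], [11] need no model. Their applications to underactuated marine vehicles [12], [13] leave a residual position error. Exact tracking with a funnel that shrinks to zero is known for relative degree one [14], and for higher relative degree when output derivatives are measured [15]. A recent alternative is given in [16]. In our problem the disturbance enters the unactuated equation, so the derivative of the course error is not measured.

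This paper improves [1, Theorem 1] by replacing its autopilots, and it has three results.

1. Theorem 1 removes the known model, the constant current, the acceleration measurement and the lookahead bound. It allows $n$ different vessels, with curvature up to the harmonic mean of their individual limits.
2. Theorem 2 makes the formation error converge as well, at a prescribed along-path speed, when the margin (7) is uniformly positive.
3. Theorem 3 shows that the curvature bound is sharp for vessels on a common course at prescribed surge speeds. It also shows that the margin condition is sharp over the vessel class, when the sway–yaw coupling is below the nominal surge speed.

Throughout, we assume Lipschitz and damped sway dynamics, Lipschitz curvature, and a steerability condition that the autopilot of [1] also needs. One controller tolerance must be small enough. As in [1, Theorem 1], reactive collision avoidance is outside the analysis.

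The autopilots have the recursive form of [11], with a vanishing funnel as in [14], [15]. The LOS law is that of [1], [3], and the position correction is a nested saturation in the manner of [17]. What is new is the analysis of the sway and of the inputs as the funnel closes, and the sharp conditions that result.

Section II describes the vessels, Section III the objectives, and Section IV the control system. Section V proves convergence and Section VI sharpness. Section VII gives examples and Section VIII concludes. The lemmas are proved in the Appendix.

## II. VESSEL MODEL

### A. Vessel Model in Component Form

There are $n\ge1$ vessels, and we omit the vessel index $i$ when possible. A vessel has position $\mathbf p\in\mathbb R^2$, heading $\psi$, absolute surge and sway speeds $u,v$, and yaw rate $r$. As in [1], [3], the body frame is at the pivot point, where the yaw input causes no sway acceleration. With $\mathbf R(\psi)$ the planar rotation, the model is
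$$\begin{aligned}
\dot{\mathbf p}&=\mathbf R(\psi)[u,v]^T, &\dot\psi&=r,\\
\dot u&=F_u+g_u\tau_u, &\dot v&=Xr+F, &\dot r&=F_r+g_r\tau_r .
\end{aligned}\tag{1}$$
The functions $X,F$ depend on $(t,\mathbf p,\psi,u,v)$. The functions $F_u,F_r$ and $g_u,g_r>0$ may also depend on $r$. They are measurable in $t$ and continuous in the state. The controller knows none of the six functions.

**Assumption 1.** For each $M$ there is an $L$ such that, uniformly in $(t,\mathbf p,\psi)$:

(a) For $|u|,|v|,|r|\le M$, the functions $F_u,F_r,g_u^{\pm1},g_r^{\pm1}$ are bounded by $L$, and $X,F$ are $L$-Lipschitz in all their arguments.

(b) For $|u|\le M$ and all $v$, we have $|F|\le L(1+v^2)$. Moreover, $X$ and $F$ are Lipschitz in $u$ with constants $L$ and $L(1+|v|)$, respectively.

Each vessel has a bounded nominal surge speed $u_0(t)$, with $\inf u_0>0$ and with $\dot u_0$ bounded and Lipschitz.

**Assumption 2.** There are $\bar X,D\ge0$ and $\bar Y>0$ such that, when $u=u_0(t)$,
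$$|X|\le\bar X,\qquad \operatorname{sign}(v)F\le D-\bar Y|v|. \tag{2}$$

By Assumption 1(b), for $u$ in a bounded set we then have
$$|X|\le\bar X+L|u-u_0|,\qquad \operatorname{sign}(v)F\le D-\bar Y|v|+L|u-u_0|(1+|v|). \tag{3}$$

**Assumption 3 (Steerability).** There is an $a_0>0$ such that $X+u\ge a_0$ for all $u$ in the operating range specified in Section III.

### B. Relation to the Maneuvering Model

The model of [1] is the case $X=X(u,u_c)$, $F=Y(u,u_c)(v-v_c)$, where $(u_c,v_c)$ is the current in the body frame. It satisfies (2) with $\bar X=X_{\max}$ and $\bar Y=Y_{\min}$.

If the same equations of motion are used with a current $\mathbf V_c(t,\mathbf p)$ and a sway disturbance $d(t)$, then
$$F=Y(u,u_c)(v-v_c)+c_A[-\sin\psi,\ \cos\psi]\big(\partial_t\mathbf V_c+\partial_{\mathbf p}\mathbf V_c\,\dot{\mathbf p}\big)+d(t), \tag{4}$$
where $c_A$ is an added-mass ratio. Suppose that $d$, $\mathbf V_c$ and the first derivatives of $\mathbf V_c$ are bounded and Lipschitz. Then Assumptions 1 and 2 hold with $\bar Y=Y_{\min}-|c_A|\sup\|\partial_{\mathbf p}\mathbf V_c\|$, provided that this number is positive. In (2), the sizes of $d$ and $\partial_t\mathbf V_c$ affect only $D$.

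**Remark 1.** Assumption 3 is implicit in [1]. The yaw controller there contains $\ddot\psi_d$, which depends on $\tau_r$. Solving for $\tau_r$ requires $1+Xu_0/(u_0^2+v^2)\neq0$, and this holds for every $v$ only if $X+u_0>0$. Compare [3, Condition 1].

## III. CONTROL OBJECTIVES

The path $\mathbf p_p(\theta)$, $\theta\in\mathbb R$, is parametrized by arc length and has tangential angle $\gamma_p(\theta)$. Its curvature $\kappa=\gamma_p'$ is Lipschitz, and $|\kappa|\le\kappa_{\max}$. The barycenter is $\mathbf p_b=\frac1n\sum_i\mathbf p_i$.

The *barycenter task* is the objective of [1, Theorem 1]. Each surge speed should converge to its $u_0(t)$, and the errors
$$[x,y]^T=\mathbf R(\gamma_p(\theta))^T\big(\mathbf p_b-\mathbf p_p(\theta)\big) \tag{5}$$
should converge to zero. The operating range is the single value $u=u_0(t)$.

In the *formation task*, a schedule $\theta_d(t)$ and offsets $\boldsymbol\sigma_i(t)$ with zero sum are given. Vessel $i$ should converge to
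$$\mathbf q_i(t)=\mathbf p_p(\theta_d)+\mathbf R(\gamma_p(\theta_d))\boldsymbol\sigma_i . \tag{6}$$
Put $\tilde{\mathbf p}_i=\mathbf p_i-\mathbf q_i$. The barycenter error is the mean of the $\tilde{\mathbf p}_i$, and the formation errors are the deviations from that mean. Let $W=\|\dot{\mathbf q}\|$, and let $\Omega$ be the rate of turn of $\dot{\mathbf q}$. The operating range is $u\in[u_0,W(t)]$.

**Assumption 4 (Formation task only).** The speed $u_0$ is constant, $\dot{\mathbf q}$ and $\ddot{\mathbf q}$ are bounded, $\ddot{\mathbf q}$ is Lipschitz, and $\inf W>u_0$.

The largest sway speed compatible with total speed $W$ and surge speed at least $u_0$ is $s=\sqrt{W^2-u_0^2}$. We define the *sway margin*
$$m(t)=\dot s+\bar Ys-D-\bar X\Big(|\Omega|+\frac{u_0|\dot s|}{W^2}\Big). \tag{7}$$

## IV. CONTROL SYSTEM

Each task supplies a desired surge speed $u_d>0$ and a continuous desired course $\chi_d$, and the same autopilots serve both tasks. All quantities are nondimensional. We write $a_+=\max(a,0)$ and $\mathbf e(\chi)=[\cos\chi,\sin\chi]^T$.

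The design has a small tolerance $\delta>0$, with $\delta\le1$ and $\delta\le\inf u_0$. The constants in $O(\delta)$ depend only on the vessels and the references.

### A. Surge and Yaw Controllers

Define
$$\beta_d=\arctan\frac v{u_d},\quad U_d=\sqrt{u_d^2+v^2},\quad \tilde u=u-u_d,\quad \tilde\psi=\psi+\beta_d-\chi_d .$$
A fixed multiple of $2\pi$ may be subtracted from $\tilde\psi$. These definitions give
$$\dot{\mathbf p}=U_d\,\mathbf e(\chi_d+\tilde\psi)+\tilde u\,\mathbf e(\psi). \tag{8}$$

For $\lambda>0$, the funnel width is generated by
$$\dot\rho=-\lambda(\rho-\rho_\infty),\qquad \rho(0)=\rho_0\in(0,1],\qquad 0\le\rho_\infty\le\rho_0 .$$
It is positive and nonincreasing, and $|\dot\rho|\le\lambda\rho$. With $\Theta(e)=e/(1-e^2)$ and a constant $r_0$, the autopilots are
$$\begin{aligned}
\tau_u&=-\Theta(e_1), & e_1&=\tilde u/(\delta\rho),\\
r_d&=r_0-\Theta(e_2), & e_2&=\tilde\psi/(4\rho),\\
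\tau_r&=-\Theta(e_3), & e_3&=(r-r_d)/\rho .
\end{aligned}\tag{9}$$
They are defined where all $|e_j|<1$. Lemma 4 brings an arbitrary state into this domain.

### B. Barycenter Guidance Law and Path Parametrization

Let $E=\sqrt{x^2+y^2}$, $\Delta=\sqrt{\mu+E^2}$ and $\bar U=\frac1n\sum_iU_{d,i}$. For arbitrary $\mu,k_\theta>0$, we use
$$u_d=u_0,\qquad \chi_d=\gamma_p(\theta)-\arctan\frac y\Delta,\qquad \dot\theta=\mathbf e(\gamma_p)^T\dot{\mathbf p}_b+k_\theta\bar U\frac x\Delta . \tag{10}$$
This differs from [1] only in the last term, which now scales with the speed.

By (8), $\dot{\mathbf p}_b=\bar U\mathbf e(\chi_d)+\mathbf G$ with $\|\mathbf G\|\le(4\bar U+\delta)\rho\le5\bar U\rho$. Let $G_y$ be the component of $\mathbf G$ normal to the path. Differentiating (5) gives
$$\dot x=-k_\theta\bar U\frac x\Delta+\kappa\dot\theta y,\qquad \dot y=-\frac{\bar Uy}{\sqrt{\Delta^2+y^2}}-\kappa\dot\theta x+G_y . \tag{11}$$
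The curvature terms cancel in $x\dot x+y\dot y$. With $k_0=\min(k_\theta,1/\sqrt2)$, it follows that
$$\dot E\le\bar U\,(-k_0E/\Delta+5\rho). \tag{12}$$
Here and below, differential inequalities hold almost everywhere.

From (10) we have $|\dot\chi_d-\kappa\dot\theta|\le(|\dot y|+|\dot\Delta|)/\Delta$, and (10), (11) give
$$\begin{gathered}
|\dot\theta|\le\bar U(1+5\rho+k_\theta E/\Delta),\qquad |\dot\Delta|\le\bar U\big((1+k_\theta)E/\Delta+5\rho\big),\\
|\dot y|\le\bar U(E/\Delta+5\rho)+\kappa_{\max}|\dot\theta|E .
\end{gathered}$$
Since $E\le\Delta$, $\sqrt\mu\le\Delta$ and $\rho\le1$, there is a constant $K_0=K_0(\mu,k_\theta,\kappa_{\max})$ such that
$$|\dot\chi_d|\le\bar U\big(\kappa_{\max}+K_0(E/\Delta+\rho)\big). \tag{13}$$

### C. Formation Guidance Law

Each vessel adds a correction $\boldsymbol\xi$ to its reference velocity:
$$\boldsymbol\omega=\dot{\mathbf q}+\boldsymbol\xi,\qquad \dot{\boldsymbol\xi}=-\boldsymbol\xi-\frac{\delta\,\mathbf z}{\sqrt{1+\|\mathbf z\|^2}},\qquad \mathbf z=\tilde{\mathbf p}+\boldsymbol\xi, \tag{14}$$
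with $\|\boldsymbol\xi(0)\|\le\delta$. Then $\|\boldsymbol\xi\|\le\delta$ and $\|\dot{\boldsymbol\xi}\|\le2\delta$ at all times. With $\hat s=\sqrt{\|\boldsymbol\omega\|^2-u_0^2}$, the autopilot references are
$$\chi_d=\arg\boldsymbol\omega,\qquad u_d^2=u_0^2+h(\hat s^2-v^2),\qquad
h(a)=\begin{cases}a,&a\ge0,\\ a+a^2/(4\delta),&-2\delta\le a\le0,\\ -\delta,&a\le-2\delta.\end{cases} \tag{15}$$
The derivative $h'$ is Lipschitz with values in $[0,1]$, and $\max(a,-\delta)\le h(a)\le a_+$.

We call $N=|v|-\hat s$ the *excess sway*. If $N\le0$, then $U_d=\|\boldsymbol\omega\|$. If $N>0$, the surge reference is held near $u_0$:
$$u_0^2-\delta\le u_d^2\le u_0^2,\qquad 0\le U_d^2-\|\boldsymbol\omega\|^2\le N(|v|+\hat s). \tag{16}$$
By Assumption 4, the signals $\|\boldsymbol\omega\|,\hat s,\dot{\hat s},\dot\chi_d$ differ from $W,s,\dot s,\Omega$ by $O(\delta)$.

### D. Heading Error Dynamics

In both tasks, $\dot u_d=A-h'v\dot v/u_d$. In the formation task, $h'$ stands for $h'(\hat s^2-v^2)$ and $A=h'\hat s\dot{\hat s}/u_d$. In the barycenter task, we put $h'=0$ and $A=\dot u_0$. Hence
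$$\dot\beta_d=B\dot v-\frac{vA}{U_d^2},\qquad B=\frac{u_d^2+h'v^2}{u_dU_d^2}\in\Big(0,\frac1{u_d}\Big]. \tag{17}$$
Inserting the sway equation gives
$$\dot{\tilde\psi}=b\,(r-r^*),\qquad b=1+BX,\qquad r^*=\frac1b\Big(\dot\chi_d-BF+\frac{vA}{U_d^2}\Big). \tag{18}$$
Thus $r^*$ is the unknown yaw rate that would keep $\tilde\psi$ constant.

Both $u_d$ and $u$ lie within $O(\delta)$ of the operating range. From now on, $\delta$ is so small that $u_d$ and $\hat s$ are bounded away from zero and, by Assumptions 1(b) and 3, $X+u_d\ge a_0/2$. Then $b\ge\min(1,1+X/u_d)$ has a positive lower bound $b_0$.

Since $h'v^2$ is bounded, so is $B(1+v^2)$, and hence so is $BF$. The functions $X$ and $vA/U_d^2$ are bounded too. Therefore there is a constant $b_1$ such that, however large $v$ is,
$$b_0\le b\le b_1,\qquad |r^*|\le(|\dot\chi_d|+b_1)/b . \tag{19}$$

## V. CLOSED-LOOP ANALYSIS

Let $\tilde{\mathbf X}_1=[x,y]^T$ in the barycenter task. In the formation task, let $\tilde{\mathbf X}_1$ collect $(\tilde{\mathbf p},\boldsymbol\xi,N_+)$ for all vessels. In both tasks, $\tilde{\mathbf X}_2$ collects the autopilot errors $(\tilde u,\tilde\psi,\dot{\tilde\psi})$.

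An initial state is *admissible* if all $|e_j|<1$ and, in the formation task, $\|\boldsymbol\xi\|\le\delta$. It has *size at most* $S$ if, at $t=0$ and for every vessel,
$$\|\tilde{\mathbf X}_1\|,\quad |v|,\quad |r_0|,\quad |\Theta(e_j)|,\quad |\dot{\tilde\psi}|/\rho_0\ \le S .$$
Every admissible state has finite size.

We consider maximal Carathéodory solutions from admissible states of size at most $S$. The constants $c,C>0$ may change from line to line. They depend on $S$, the vessels, the references and $\delta,\lambda,\mu,k_\theta$. They do not depend on $\rho_0$, $\rho_\infty$, time or the particular solution. The lemmas use Assumptions 1–3, and Assumption 4 in the formation task.

**Lemma 1 (Funnel Estimates).**

(i) Let $\varrho>0$ and $|e|<1$ be absolutely continuous, with $\frac d{dt}(\varrho e)=f-g\Theta(e)$. If $g\ge g_0>0$ and $|f|+|\dot\varrho|\le f_0$, then $|\Theta(e)|\le\max\{|\Theta(e(0))|,f_0/g_0\}$.

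(ii) Suppose that $|r^*|\le\Gamma$ on an interval. Put $c_0=1+4\lambda/b_0$ and $\zeta=(|r_d|-\Gamma-c_0)_+$. On that interval, $\zeta$ is nonincreasing, $\int\zeta\,dt\le8/b_0$, and $|r|\le\Gamma+c_0+1+\zeta$.

*Proof:* See the Appendix.

**Lemma 2 (Bounded Inputs).** Suppose that on $[0,T)$ all $|v_i|$, and in the barycenter task also $E$, are at most $M$. Then $|r|\le C$, $|\Theta(e_j)|\le C$ and $\|\tilde{\mathbf X}_2\|\le C\rho$ on $[0,T)$. Here $C$ also depends on $M$, but not on $T$.

*Proof:* See the Appendix.

**Lemma 3 (Forward Completeness).** Every solution exists for all $t\ge0$, and $|v_i(t)|\le Ce^{Ct}$.

*Proof:* See the Appendix.

**Lemma 4 (Start-Up).** From any state of the vessels, a feedback that uses no model parameters reaches an admissible state in one time unit, with bounded inputs.

*Proof:* See the Appendix.

**Theorem 1 (Barycenter Task).** *Let $n\ge1$ vessels satisfy Assumptions 1–3, let the path be as in Section III, and suppose that*
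$$\kappa_{\max}\cdot\frac1n\sum_{i=1}^n\frac{\bar X_i}{\bar Y_i}<1. \tag{20}$$
*Use the autopilots (9) and the guidance law (10), with any $\mu,k_\theta,\lambda>0$ and any sufficiently small $\delta$. Then for every $S$ there are $C,c,\rho^*>0$ with the following property. If $\rho_\infty\le\rho^*$, every solution from an admissible state of size at most $S$ exists for all $t\ge0$, has $u,v,r,\tau_u,\tau_r$ bounded by $C$, and satisfies*
$$\|\tilde{\mathbf X}_1(t)\|+\|\tilde{\mathbf X}_2(t)\|\le C\big(\|\tilde{\mathbf X}_1(0)\|+\rho_0\big)e^{-ct}+C\rho_\infty . \tag{21}$$
*The along-path speed error $|\dot\theta-\bar U|$ obeys the same bound. In particular, with $\rho_\infty=0$ and the start-up of Lemma 4, the errors converge exponentially to zero from every initial state.*

*Proof:* We first make the path errors small without a uniform bound on the sway. We then bound the sway, and finally derive (21).

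By (20), we can fix $0<\varepsilon<\min(1,\min_i\bar Y_i)$ such that
$$\Lambda_i=\frac{(\kappa_{\max}+\varepsilon)(\bar X_i+\varepsilon)}{(1-\varepsilon)(\bar Y_i-\varepsilon)}\qquad\text{satisfy}\qquad \Lambda=\frac1n\sum_i\Lambda_i<1 .$$
Since $|u-u_0|<\delta$, for small $\delta$ the inequalities (3) give
$$\tfrac d{dt}|v|\le-(\bar Y-\varepsilon)|v|+(\bar X+\varepsilon)|r|+D+\varepsilon . \tag{22}$$

*Path errors.* Choose $\varepsilon_1\in(0,1)$ with $2K_0\varepsilon_1\le\varepsilon$, and put $\rho^*=k_0\varepsilon_1/20$. There is a $T_1\le C$ such that $\rho\le k_0\varepsilon_1/10$ for $t\ge T_1$. By Lemma 3 and (12), $E\le C$ on $[0,T_1]$.

After $T_1$, (12) gives $\dot E\le-\bar Uk_0\varepsilon_1/2\le-c$ whenever $E/\Delta\ge\varepsilon_1$. The ratio $E/\Delta$ is increasing in $E$. Hence $E\le C$ at all times, and there is a $T_2\in[T_1,C]$ after which $E/\Delta\le\varepsilon_1$. By (13),
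$$|\dot\chi_d|\le(\kappa_{\max}+\varepsilon)\bar U\qquad(t\ge T_2). \tag{23}$$

*Sway.* In this task $b=1+Xu_0/(u_0^2+v^2)$. Using Lemma 3, choose $\bar v\le C$ that exceeds every $|v_i|$ on $[0,T_2]$, and such that $b\ge1-\varepsilon$ when $|v|\ge\bar v$. Fix $t\ge T_2$, and put
$$M_i=\max_{[T_2,t]}|v_i|,\qquad M=\frac1n\sum_iM_i .$$
Then $\bar U\le M+C$ on $[T_2,t]$.

Consider a subinterval of $[T_2,t]$ that starts with $|v_i|=\bar v$ and on which $|v_i|\ge\bar v$. By (19) and (23), on this subinterval
$$|r_i^*|\le\Gamma=\frac{\kappa_{\max}+\varepsilon}{1-\varepsilon}M+C .$$
Insert Lemma 1(ii) into (22) and integrate:
$$|v_i|\le\bar v+\frac{(\bar X_i+\varepsilon)(\Gamma+c_0+1)+D_i+\varepsilon}{\bar Y_i-\varepsilon}+\frac{8(\bar X_i+\varepsilon)}{b_0}\le\Lambda_iM+C .$$
Every time at which $|v_i|>\bar v$ lies in such a subinterval, so $M_i\le\Lambda_iM+C$. Averaging over $i$ gives $M\le C/(1-\Lambda)$. This bound does not depend on $t$, so all sway speeds are bounded by $C$.

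*Convergence.* Lemma 2 now bounds the yaw rates and the inputs, and gives $\|\tilde{\mathbf X}_2\|\le C\rho$. Since $c\le\bar U\le C$ and $\Delta\le C$, (12) becomes $\dot E\le-cE+C\rho$. Together with $\rho\le\rho_0e^{-\lambda t}+\rho_\infty$, this proves (21). Finally, (10) gives $|\dot\theta-\bar U|\le C(E+\rho)$. ∎

**Theorem 2 (Formation Task).** *Let $n\ge1$ vessels and their references (6) satisfy Assumptions 1–4, and suppose that*
$$\inf_{t\ge0}m_i(t)>0,\qquad i=1,\dots,n. \tag{24}$$
*Use the autopilots (9) and the guidance law (14), (15), with any $\lambda>0$ and any sufficiently small $\delta$. Then for every $S$ there are $C,c,\rho^*>0$ with the following property. If $\rho_\infty\le\rho^*$, every solution from an admissible state of size at most $S$ exists for all $t\ge0$, has $u,v,r,\tau_u,\tau_r$ bounded by $C$, and satisfies (21). In particular, with $\rho_\infty=0$ and the start-up of Lemma 4, the barycenter and formation errors converge exponentially to zero from every initial state.*

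*Proof:* It suffices to consider one vessel.

*Boundedness.* The rate $\dot\chi_d$ is bounded, so (19) and Lemma 1(ii) give $|r|\le C$. When $N>0$, (16) gives $|u-u_0|=O(\delta)$. For small $\delta$, (3) then yields $\frac d{dt}|v|\le C-\bar Y|v|/2$. When $N\le0$, we have $|v|\le\hat s$. Thus $|v|\le C$. By Lemma 2, the inputs are bounded and $\|\tilde{\mathbf X}_2\|\le C\rho$.

*Excess sway.* Substitute $r=\dot\chi_d+\dot{\tilde\psi}-\dot\beta_d$ and (17) into the sway equation:
$$b\dot v=X(\dot\chi_d+\dot{\tilde\psi})+F+\frac{Xvh'\hat s\dot{\hat s}}{u_dU_d^2}.$$
Suppose that $N>0$. Multiply by $\operatorname{sign}(v)$, subtract $b\dot{\hat s}$, and use $v^2-|v|\hat s=|v|N$:
$$b\dot N=\operatorname{sign}(v)\big(X(\dot\chi_d+\dot{\tilde\psi})+F\big)-\dot{\hat s}-X\dot{\hat s}\,\frac{u_d^2+h'|v|N}{u_dU_d^2}. \tag{25}$$
The factor $h'$ vanishes unless $N(|v|+\hat s)<2\delta$, so $h'|v|N\le2\delta$. By (16), the last fraction lies between $0$ and $u_0/W^2+O(\delta)$. Now apply (3), with $|v|=s+N+O(\delta)$:
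$$b\dot N\le-m(t)-\bar YN+O(\delta)(1+N)+C|\dot{\tilde\psi}| .$$
By (24), for small $\delta$ the right-hand side is at most $-\bar YN/2+C\rho$. This choice of $\delta$ does not depend on $S$. With (19), we get $\frac d{dt}N_+\le-cN_++C\rho$, and therefore
$$N_+(t)+\rho(t)\le C\big(N_+(0)+\rho_0\big)e^{-ct}+C\rho_\infty . \tag{26}$$

*Position.* By (8) and (16), $\|\dot{\mathbf p}-\boldsymbol\omega\|\le C(N_++\rho)$, so this velocity error also obeys a bound of the form (26). From (14),
$$\dot{\mathbf z}=-\frac{\delta\,\mathbf z}{\sqrt{1+\|\mathbf z\|^2}}+(\dot{\mathbf p}-\boldsymbol\omega).$$
Choose $\rho^*$ so that the constant term in the bound on $\|\dot{\mathbf p}-\boldsymbol\omega\|$ is at most $\delta/2$. Then $\frac d{dt}\|\mathbf z\|\le Ce^{-ct}$ whenever $\|\mathbf z\|\ge1$, so $\|\mathbf z\|\le C$. Consequently
$$\tfrac d{dt}\|\mathbf z\|\le-c\|\mathbf z\|+C(N_++\rho),\qquad \tfrac d{dt}\|\boldsymbol\xi\|\le-\|\boldsymbol\xi\|+\delta\|\mathbf z\| .$$
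These inequalities, (26) and $\tilde{\mathbf p}=\mathbf z-\boldsymbol\xi$ prove (21). ∎

**Remark 2.** Unlike the USGES estimate of [1], (21) contains the controller state $\rho_0$. If the initial autopilot error is small and nonzero, one may take $\rho_0=2\|\tilde{\mathbf X}_2(0)\|/\delta$ and choose $r_0$ so that $e_3(0)=0$. The size is then bounded in terms of $v(0)$, $r(0)$ and $\tilde{\mathbf X}_1(0)$. For $\rho_\infty=0$, the right-hand side of (21) takes the USGES form $C\|(\tilde{\mathbf X}_1,\tilde{\mathbf X}_2)(0)\|e^{-ct}$.

**Remark 3.** For $\rho_\infty=0$, the gains in (9) grow without bound, although the inputs do not. Measurement noise, which we do not analyze, calls for $\rho_\infty>0$. The residual error is then at most $C\rho_\infty$, and the input bound does not deteriorate as $\rho_\infty$ is reduced.

## VI. SHARPNESS OF THE CONDITIONS

The next theorem concerns all motions of the vessels, so it does not depend on the choice of controller.

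**Theorem 3.**

*(a) Let $\dot v_i=-\bar X_ir_i-\bar Y_iv_i$, with constant $u_{0,i}>\bar X_i$. Let the path be a circle whose curvature $\kappa$ violates (20). Suppose that $u_i\to u_{0,i}$, that the barycenter converges to the circle, and that every course approaches the path direction at the point nearest the barycenter. Then some sway speed is unbounded.*

*(b) Let $\mathbf q$ and $u_0$ satisfy Assumption 4, and let $0\le\bar X<u_0$, $\bar Y>0$ and $D\ge0$. Suppose that $\liminf_{t\to\infty}m(t)<0$. Then there is a time-invariant vessel, satisfying Assumptions 1–3 with these constants, that has no motion with bounded velocities, bounded inputs and $\mathbf p-\mathbf q\to\mathbf 0$.*

*Proof:* (a) Suppose that all sway speeds are bounded. By symmetry, let the circle be centered at the origin and positively oriented. Let $U=\frac1n\sum_i(u_i^2+v_i^2)^{1/2}$. The polar angle of $\mathbf p_b$ has derivative $\kappa U+o(1)$, and for large $t$ it differs from each $\psi_i$ by a bounded amount.

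Let $\langle\cdot\rangle$ denote the average over $[0,t]$, and let $t\to\infty$. Then $\langle r_i\rangle=\kappa\langle U\rangle+o(1)$. Averaging the sway equation gives
$$|\langle v_i\rangle|=\kappa\frac{\bar X_i}{\bar Y_i}\langle U\rangle+o(1).$$
Since $v_i$ is bounded and $u_i\to u_{0,i}>0$, there is a $c_1>0$ such that eventually $(u_i^2+v_i^2)^{1/2}\ge|v_i|+c_1$. As (20) fails, this yields $\langle U\rangle\ge\langle U\rangle+c_1+o(1)$, a contradiction.

(b) Put $\beta_0=\arctan(s/u_0)$, so that $u_0=W\cos\beta_0$, $s=W\sin\beta_0$ and $\dot\beta_0=u_0\dot s/W^2$. Choose $m_0>0$ and $t_k\to\infty$ with $m(t_k)\le-2m_0$.

At each $t_k$ there are $X\in\{\pm\bar X\}$ and $\varsigma\in\{\pm1\}$ with $X(\dot\beta_0-\varsigma\Omega)=-\bar X(|\dot\beta_0|+|\Omega|)$. After passing to a subsequence, they do not depend on $k$. Reflecting the plane changes the sign of $\Omega$ and preserves the vessel class, so we may take $\varsigma=1$. The function
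$$\ell=\dot s+\bar Ys-D+X(\dot\beta_0-\Omega)$$
is Lipschitz and equals $m$ at each $t_k$. Hence there is a $T>0$ such that $\ell\le-m_0$ on every interval $[t_k,t_k+T]$.

Consider the vessel with $\dot u=\tau_u$, $\dot r=\tau_r$ and
$$\dot v=Xr-\bar Yv+D+KQ,\qquad Q=|u-u_0|+(-v)_+, \tag{27}$$
where $K>0$ is fixed below. Assumption 1 is clear. At $u=u_0$, the term $KQ$ only adds damping, so (2) holds. Assumption 3 holds because $\bar X<u_0$.

Suppose that this vessel has a motion as in the statement. Then $\ddot{\mathbf p}$ is bounded, so $\dot{\mathbf p}-\dot{\mathbf q}\to\mathbf 0$ by Barbalat's lemma. Let $\beta=\arg\dot{\mathbf q}-\psi$. Shift each $[t_k,t_k+T]$ to $[0,T]$, and reduce $\beta(t_k)$ modulo $2\pi$. The shifted functions $\beta,r,W,\dot W,\Omega$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly.

The limit, for which we keep the same symbols, satisfies (27), $\ell\le-m_0$, and
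$$u=W\cos\beta,\qquad v=W\sin\beta,\qquad r=\Omega-\dot\beta .$$
With $\varphi=\beta-\beta_0$, equation (27) becomes
$$(X+u)\dot\varphi=H+KQ,\qquad H=X\Omega-\bar Yv+D-\dot W\sin\beta-(X+u)\dot\beta_0 .$$

Let $d(\varphi)$ be the distance from $\varphi$ to $2\pi\mathbb Z$. Since $\dot s=\dot W\sin\beta_0+u_0\dot\beta_0$, we have $H=-\ell$ at $\varphi=0$. The function $H$ is periodic and Lipschitz in $\varphi$, so $H\ge m_0-K_1d(\varphi)$ for a constant $K_1$.

The identity $u^2+v^2=u_0^2+s^2$ gives
$$|v-s|\le\big||v|-s\big|+2(-v)_+\le\frac{2W}{s}Q .$$
The distance from $(u,v)$ to $(u_0,s)$ is therefore at most $(1+2W/s)Q$. It also equals $2W|\sin(\varphi/2)|\ge2Wd(\varphi)/\pi$. Thus $Q\ge k_1d(\varphi)$ for a constant $k_1>0$. Neither $K_1$ nor $k_1$ depends on $K$ or on the motion. For $K\ge2K_1/k_1$, we obtain
$$(X+u)\dot\varphi\ge m_0+\tfrac12Kk_1d(\varphi)>0 .$$

It follows that $X+u$ never vanishes on $[0,T]$ and that $\varphi$ is monotone. Since $|X+u|\le2\sup W$, the angle $\varphi$ changes by $4\pi$ within the time
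$$4\int_0^\pi\frac{2\sup W}{m_0+Kk_1\varphi/2}\,d\varphi .$$
This tends to zero as $K\to\infty$, and we fix $K$ so that it is less than $T$. As $0<\beta_0<\pi/2$, the angle $\beta$ then makes a full turn in $[0,T]$. So $u$ equals $W$ at one time and $-W$ at another. Because $|X|<W$, the function $X+u$ changes sign, a contradiction. ∎

**Remark 4.** If $\liminf m>0$, Theorem 2 applies from a later initial time. For $\bar X<u_0$, the sign of $\liminf m$ therefore decides whether every vessel of the class can track $\mathbf q$ exactly with bounded velocities and inputs. Only $\liminf m=0$ is left open. This is a worst-case statement, and a particular vessel may do better.

**Remark 5.** For identical vessels, (20) reads $\kappa_{\max}<\bar Y/\bar X$ for every $n$. The bound $\frac n2|Y/X|$ stated in [5, Lemma 2] is larger when $n\ge3$. By Theorem 3(a), it cannot then hold for planar motion at constant surge speed, because the sway speeds of all vessels grow together.

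## VII. EXAMPLES

The following examples evaluate the conditions analytically. We report no simulations or experiments.

*The sinusoidal path of [1].* Here $\kappa_{\max}=0.0075$ and $Y_{\min}/X_{\max}\approx0.0882$, and [1] requires $\mu>49.57$. Given Assumption 3, Theorem 1 allows every $\mu>0$. Since $D$ does not appear in (20), the theorem also allows a bounded Lipschitz sway disturbance of any size.

*Different vessels.* If two vessels have $\bar Y_i/\bar X_i=0.05$ and $0.2$, then (20) admits every $\kappa_{\max}<0.08$. This exceeds the limit of the weaker vessel.

*Quadratic drag.* If (4) also contains a term $-d_q|v-v_c|(v-v_c)$ with $d_q>0$, then (2) holds for every $\bar Y$ with a suitable $D$. Theorem 1 then admits any finite $\kappa_{\max}$.

*Two vessels abreast.* For the formation of [1], let $\boldsymbol\sigma_{1,2}=[0,\pm\sigma]^T$ with $\kappa_{\max}\sigma<1$, let $\dot\theta_d=U$ be constant, and let $\kappa'$ be Lipschitz. Then
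$$W=U(1\mp\kappa\sigma),\qquad \Omega=\kappa U,\qquad \dot s=\mp U^2\sigma\kappa'W/s .$$
These expressions make (24) an explicit test on the path. On a circle it reduces to $\bar X|\kappa|U+D<\bar Y\sqrt{W^2-u_0^2}$ for each vessel. The constant $\bar X$ is evaluated only at $u_0$, which may be well below the cruising speed.

## VIII. CONCLUSION

We have shown that steerable USVs with damped, Lipschitz sway dynamics can follow curved paths exactly in time-varying currents, without model parameters or acceleration measurements. The barycenter converges for every lookahead distance under the curvature bound (20), and the whole formation converges under the margin condition (24). In both cases the inputs stay bounded while the funnel closes, and both conditions are sharp in the senses of Theorem 3. Measurement noise, prescribed actuator limits and reactive collision avoidance remain to be treated.

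## APPENDIX

### A. Proof of Lemma 1

(i) We have $\varrho\dot e=-g\Theta(e)+f-\dot\varrho e$. Hence $|e|$ decreases whenever $|\Theta(e)|>f_0/g_0$.

(ii) Insert $\tilde\psi=4\rho e_2$ and $r=r_d+\rho e_3$ into (18):
$$4\rho\dot e_2=b\,(r_d-r^*+\rho\eta),\qquad \eta=e_3-\frac{4\dot\rho e_2}{b\rho},\qquad |\eta|\le c_0 . \tag{28}$$
Since $\rho\le1$, it follows that $\operatorname{sign}(r_d)\dot e_2\ge b_0\zeta/4$ while $\zeta>0$. As $\dot r_d=-\Theta'(e_2)\dot e_2$ and $\Theta'\ge1$, the magnitude $|r_d|$ then decreases. So $\zeta$ is nonincreasing, and $r_d$ keeps its sign while $\zeta>0$. During that time $e_2$ moves monotonically within $(-1,1)$, which gives $\int\zeta\,dt\le8/b_0$. The bound on $r$ follows from $|r-r_d|<1$. ∎

### B. Proof of Lemma 2

The rate $\dot\chi_d$ is bounded, by (13) in the barycenter task and by Section IV-C in the formation task. By (19) and Lemma 1(ii), the signals $r^*$, $r_d$ and $r$ are bounded. Hence $\Theta(e_2)=r_0-r_d$ and $\Theta'(e_2)$ are bounded.

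It follows that $\dot v$ and $\dot u_d$ are bounded. Lemma 1(i), with $\varrho=\delta\rho$ and $f=F_u-\dot u_d$, bounds $\Theta(e_1)$ and therefore $\dot u$. This holds for every vessel.

Next we show that $r^*$ is Lipschitz in time. The signals $\mathbf p,\psi,u,v,\dot{\mathbf p}$ are Lipschitz, so $X$ and $F$ are Lipschitz along the solution by Assumption 1(a).

- In the barycenter task, $x,y,\bar U,\kappa(\theta)$ and $\mathbf e(\gamma_p(\theta))$ are bounded and Lipschitz. By (10) and (11), so are $\dot\theta,\dot x,\dot y$ and $\dot\chi_d$.
- In the formation task, $\dot{\mathbf z}$ is bounded, so $\dot{\boldsymbol\xi}$ and $\dot{\boldsymbol\omega}$ are Lipschitz. Hence $\dot\chi_d$ and $\dot{\hat s}$ are bounded and Lipschitz.

In both tasks, $A$, $B$ and $U_d$ are then bounded and Lipschitz as well. Since $b\ge b_0$, (18) gives $|\dot r^*|\le C$.

Put $w=r_d-r^*$ and $\alpha=b\,\Theta'(e_2)/4\in[b_0/4,C]$. By (28),
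$$\dot r_d=-\alpha\,(w/\rho+\eta), \tag{29}$$
so $\frac d{dt}|w|\le-b_0|w|/(4\rho)+C$. The ratio $J=|w|/\rho$ therefore satisfies
$$\rho\dot J\le-(b_0/4-\lambda\rho)J+C .$$
The identity $w=\dot{\tilde\psi}/b-\rho e_3$ gives $J(0)\le S/b_0+1$. While $\rho\ge b_0/(8\lambda)$, the ratio $J$ is bounded because $w$ is. Once $\rho$ is smaller, it stays smaller, and $J$ decreases whenever $J>8C/b_0$. Thus $|w|\le C\rho$ on $[0,T)$.

By (29), $\dot r_d$ is bounded. Lemma 1(i), with $\varrho=\rho$ and $f=F_r-\dot r_d$, now bounds $\Theta(e_3)$. Finally, $|\tilde u|<\delta\rho$, $|\tilde\psi|<4\rho$ and $|\dot{\tilde\psi}|=b|w+\rho e_3|\le C\rho$. ∎

### C. Proof of Lemma 3

Let $[0,T)$ be the maximal interval of existence, and put $M(t)=\max_i\max_{[0,t]}|v_i|$. In both tasks, the bounds on $\dot\chi_d$ and (19) give $|r^*|\le C(1+M(t))$ on $[0,t]$. By Lemma 1(ii), $|r(t)|\le C(1+M(t))$.

The surge speed is bounded, so (3) gives $\frac d{dt}|v_i|\le C(1+M)$. Grönwall's inequality yields $M(t)\le Ce^{Ct}$.

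Suppose that $T<\infty$. Then the velocities, positions, headings and guidance states are bounded on $[0,T)$, and $\rho$ is bounded away from zero. By Lemma 2, all $|e_j|$ are bounded away from $1$. The solution thus stays in a compact subset of the domain of the closed-loop system, which contradicts maximality. ∎

### D. Proof of Lemma 4

Freeze $\theta$, or hold $\boldsymbol\xi=\mathbf 0$ in the formation task. On $[0,1]$, apply
$$\tau_u=-\Theta(\tilde u/\varrho),\qquad \tau_r=-\Theta(r/\varrho),$$
where $\varrho$ decreases linearly from a value above $\max(|\tilde u(0)|,|r(0)|,\delta)$ to $\delta/2$.

While the solution exists, $u$ and $r$ are bounded, and (3) gives $\frac d{dt}|v|\le C(1+|v|)$ with $C$ depending on the initial state. Hence $v$, $\dot v$ and $\dot u_d$ are bounded. By Lemma 1(i), both inputs are bounded, so the solution exists on $[0,1]$.

At time $1$, restart the clock with $\rho_0=1$. Choose the multiple of $2\pi$ so that $|\tilde\psi|\le\pi$, and set $r_0=r+\Theta(e_2)$. Then $|e_1|<1/2$, $|e_2|\le\pi/4$ and $e_3=0$. ∎
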